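# THE EXACT MIXING RATE FOR CONSISTENT ESTIMATION OF JOINT DISTRIBUTIONS OF RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

A finite-valued ergodic field on $\mathbf Z^d$ with entropy $H$ is observed in a cube of side $n$, and its law on a cube of side $k(n)$ is estimated by pattern frequencies. Steif proved almost sure consistency in total variation when $k(n)^d\le(\log n^d)/(H+\varepsilon)$ and the quite weak Bernoulli coefficients are summable. We determine exactly which monotone bounds on these coefficients guarantee this conclusion: those summable along the tower $1,2,4,16,\dots$. Under the same condition and $H>0$, we find the asymptotic error uniformly in $k$, which replaces the entropy constraint by a necessary and sufficient condition. For $d\ge2$ the same asymptotics hold for Markov fields with positive entropy and polynomially decaying correlations, including the Ising plus state at the critical point. Without a decay assumption, consistency can fail for ergodic Markov fields.

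## 1. Introduction

Let $\{X_x\}_{x\in\mathbf Z^d}$ be a stationary ergodic field with values in a finite set. A sample on a cube of side $n$ contains $(n-k+1)^d$ cubes of side $k$. The frequencies of the patterns seen in them estimate the law of the field on such a cube. We ask when the total variation error tends to $0$ if $k=k(n)$ grows with $n$.

Marton and Shields [11] proved almost sure convergence for one-dimensional weak Bernoulli processes when $k(n)\le(\log n)/(H+\varepsilon)$. Steif [17] obtained the $d$-dimensional analogue for quite weak Bernoulli fields with summable coefficients. He also showed that convergence always fails when $k(n)^d\ge(\log n^d)/(H-\varepsilon)$, and he asked whether his positive result holds for all Markov random fields. We know of no later weakening of his hypothesis.

We address three questions left by this work.

The first is how fast the coefficients must decay. For each sequence $k(n)$ we give a necessary and sufficient condition on a monotone rate. Summability forces the rate $1/n$, but already $(\log^*n)^{-\gamma}$ suffices when $\gamma>1$. It does not suffice when $\gamma=1$.

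The second is what happens between the two entropy bounds. For quite weak Bernoulli fields of positive entropy, we show that the error is asymptotically that of a Poisson sample of $n^d$ independent patterns. This holds in probability with no rate, and almost surely under the sharp rate condition.

The third is Steif's question. Its answer is negative in every dimension $d\ge2$. It is positive for fields of positive entropy with mild decay of correlations. This covers the critical Ising model, which was left out in [17].

The closest precedents for the second result are Poisson laws for pattern counts. These include the theorem of Peres and Weiss for uniform digits (see [4]), its extension to exponentially $\psi$-mixing sequences [3], and results for Gibbs fields in strong mixing or low temperature regimes [1, 7]. As in [3, 4], we combine an averaged Poisson approximation with concentration. The use of separated blocks, conditioned in lexicographic order, comes from [11, 17].

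The gain in the rate comes from using blocks much larger than the patterns. One block size then serves for an exponentially long range of $k$, and a maximal inequality controls all the corresponding sample sizes at once.

## 2. Definitions and statements of results

Throughout, $A$ is finite and $X$ has a stationary ergodic law $\mu$ on $A^{\mathbf Z^d}$ with entropy $H$. Distances are in the supremum norm. Put $B_n=\{1,\dots,n\}^d$ and $\Lambda_n=\{-n,\dots,n\}^d$.

A *window* is a translate $V$ of $B_k$. Its *pattern* $X_V$ is regarded as an element of $A^{B_k}$. Let $\mu_k$ be the law of $X_{B_k}$, and let $\hat\mu_k^n$ be the empirical distribution of the patterns of the windows contained in $B_n$. With $\|p-p'\|=\sup_E|p(E)-p'(E)|$, set
$$D(n,k)=\|\hat\mu_k^n-\mu_k\|.$$
We use the Shannon–McMillan theorem in the form $-k^{-d}\log\mu_k(X_{B_k})\to H$ in probability (see [15]). Sequences $\{k(n)\}$ are always nondecreasing and unbounded, with $1\le k(n)\le n$.

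**DEFINITION 2.1.** The sequence $\{k(n)\}$ is *admissible* for $\mu$ if $D(n,k(n))\to0$ a.s.

The entropy constraint is the following condition:
$$k(n)^d\le\frac{\log n^d}{H+\varepsilon}\quad\text{for some }\varepsilon>0\text{ and all large }n.\tag{2.1}$$

For $0<\alpha<1$, let $q_\alpha(n)$ be the total variation distance between the joint law of $X_{\Lambda_{\lfloor(1-\alpha)n\rfloor}}$ and $X_{\mathbf Z^d\setminus\Lambda_n}$ and the product of their laws. A *rate* is a nonincreasing function $r:\mathbf N\to(0,1]$ tending to $0$.

**DEFINITION 2.2.** The field is *quite weak Bernoulli* (QWB; see [6, 17]) if $q_\alpha(n)\to0$ for every $\alpha$. It is *QWB with rate $r$* if $q_\alpha(n)=O(r(n))$ for every $\alpha$.

Theorem 2.8 of [17] states that (2.1) implies admissibility if $\sum_nq_\alpha(n)<\infty$ for every $\alpha$. Such a field is QWB with rate $1/n$. Indeed, $q_\alpha(n)\le q_{\alpha/2}(l)$ whenever $(1-\alpha/2)n\le l\le n$, and there are at least $\alpha n/2$ such integers $l$.

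**DEFINITION 2.3.** The *ladder* of $\{k(n)\}$ is the strictly increasing sequence
$$n_0=1,\qquad n_{j+1}=\min\{n:k(n)>n_j\}.$$

Here is our main result.

**THEOREM 2.4.** *Let $d\ge1$, let $k(n)^d=O(\log n)$, and let $r$ be a rate.*

(i) *If $\sum_jr(n_j)<\infty$, then $\{k(n)\}$ is admissible for every field which is QWB with rate $r$ and satisfies (2.1).*

(ii) *If $\sum_jr(n_j)=\infty$, there is a $\{0,1\}$-valued factor of an i.i.d. field which has positive entropy, is QWB with rate $r$ and satisfies (2.1), but for which*
$$\limsup_{n\to\infty}D(n,k(n))=1\quad\text{a.s.}$$

To interpret the series, put $T_0=1$, $T_{j+1}=2^{T_j}$, and consider the condition
$$\sum_jr(T_j)<\infty.\tag{2.2}$$
Since $n_j<k(n_{j+1})=O(\log n_{j+1})$, there is $c>0$ such that
$$n_{j+1}\ge e^{cn_j}\quad\text{for large }j.\tag{2.3}$$
Thus $n_{j+2}\ge2^{n_j}$ eventually, and (2.2) implies $\sum_jr(n_j)<\infty$. Conversely, suppose $k(n)$ eventually exceeds some fixed iterate of the logarithm. Then $n_j\le T_{Cj}$ for some integer $C$, and the two conditions are equivalent.

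So *the rates for which Steif's conclusion holds are exactly those satisfying (2.2)*. With $\log^*n=\min\{j:T_j\ge n\}$, the rate $(\log^*n)^{-\gamma}$ satisfies (2.2) if and only if $\gamma>1$. Part (ii) applies also when $d=1$, in contrast with weak Bernoulli processes, which need no rate [11].

We next remove the $\varepsilon$ from (2.1). For a probability vector $p$ and $t>0$, define
$$\psi(\lambda)=e^{-\lambda}\frac{\lambda^{\lfloor\lambda\rfloor}}{\lfloor\lambda\rfloor!},\qquad \Psi(t,p)=\sum_ap_a\,\psi(tp_a).$$

**THEOREM 2.5.** *If $\mu$ is QWB and $H>0$, then*
$$\max_{1\le k\le n}\big|D(n,k)-\Psi(n^d,\mu_k)\big|\longrightarrow0\tag{2.4}$$
*in probability. If $\mu$ is QWB with a rate satisfying (2.2), then (2.4) holds a.s.*

Under (2.1) we have $\Psi(n^d,\mu_{k(n)})\to0$. Theorem 2.4(ii) therefore shows that (2.2) is sharp here too.

We call $\mu$ *Markov* if, for some $R$ and every finite $V$, the conditional law of $X_V$ given $X_{V^c}$ depends only on $X_{\partial V}$. Here $\partial V$ consists of the sites outside $V$ within distance $R$ of it.

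**THEOREM 2.6.** *Let $d\ge2$ and let $\mu$ be Markov with $H>0$. Suppose that for all finite $S\subset\mathbf Z^d$, $a\in A^S$ and $x\in\mathbf Z^d$,*
$$\operatorname{Cov}\big(1_{\{X_S=a\}},1_{\{X_{S+x}=a\}}\big)\le C^{|S|}\kappa(\operatorname{dist}(S,S+x)),\tag{2.5}$$
*where $C\ge1$, $\kappa$ is positive and nonincreasing, and $\log\kappa(t)/(\log t)^{1-1/d}\to-\infty$. Then (2.4) holds a.s. In particular, it holds a.s. for the plus state of the nearest-neighbour ferromagnetic Ising model, at every positive temperature and every external field.*

Any polynomially decaying $\kappa$ is allowed.

**COROLLARY 2.7.** *Suppose that $H>0$ and $\mu$ is QWB with a rate satisfying (2.2), or that $\mu$ is as in Theorem 2.6. Then $\{k(n)\}$ is admissible if and only if*
$$n^d\mu_{k(n)}(X_{B_{k(n)}})\to\infty\quad\text{in probability.}$$

This follows from (2.4), since $\Psi(n^d,\mu_k)=E\psi(n^d\mu_k(X_{B_k}))$ and $\psi$ is positive and decreases to $0$.

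Formula (2.4) also describes the transition. For a uniform i.i.d. field, the error is $\psi(n^d|A|^{-k^d})+o(1)$ a.s. For an i.i.d. field with $v^2=\operatorname{Var}\log\mu_1(X_0)>0$, the central limit theorem gives
$$D(n,k)=\Phi\Big(\frac{Hk^d-\log n^d}{vk^{d/2}}\Big)+o(1)\quad\text{a.s.},$$
where $k=k(n)$ and $\Phi$ is the standard normal distribution function.

Finally, the Markov property alone is not enough.

**THEOREM 2.8.** *Let $d\ge2$ and $k(n)^d=O(\log n)$. There is an ergodic two-valued Markov field satisfying (2.1) for which $D(n,k(n))$ does not tend to $0$ even in probability. If $d\ge3$, it can be chosen to be a Gibbs state for a bounded nearest-neighbour interaction.*

These examples are not mixing, and the planar one is constant along lines. We do not know whether there is a planar example with positive conditional probabilities.

## 3. Proof of the main result

Let $\Pi_\lambda$ be a Poisson variable with mean $\lambda$. A telescoping sum gives $E|\Pi_\lambda-\lambda|=2\lambda\psi(\lambda)$, so $\psi(\lambda)\le1/(2\sqrt\lambda)$. The function $\psi$ is continuous, $\psi(0)=1$, and off the integers
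$$\lambda\psi'(\lambda)=(\lfloor\lambda\rfloor-\lambda)\psi(\lambda)\in[-1,0].$$
Hence, for a probability vector $p$ on a finite set $\Sigma$,
$$\Psi(t,p)=\frac1{2t}\sum_aE|\Pi_{tp_a}-tp_a|\le\frac12\sqrt{\frac{|\Sigma|}t},\qquad|\Psi(t,p)-\Psi(t',p)|\le\Big|\log\frac t{t'}\Big|.\tag{3.1}$$

We begin with independent data. Part (c) of the first lemma will be used in Sections 4 and 5.

**LEMMA 3.1.** *Let $W_1,\dots,W_N$ be independent random lists in $\Sigma^m$. Let $\hat p$ be the empirical distribution of their $Nm$ entries and $\bar p=E\hat p$. For a probability vector $p$, put $\bar D=E\|\hat p-p\|$.*

(a) *For $t>0$, $P\big(\big|\|\hat p-p\|-\bar D\big|>t\big)\le2e^{-2Nt^2}$.*

(b) *For $\Sigma_0\subset\Sigma$, $\ \bar D\le\|\bar p-p\|+\bar p(\Sigma\setminus\Sigma_0)+\frac12\sqrt{|\Sigma_0|/N}$.*

(c) *Let $W_i'$ be an independent copy of $W_i$. Call an entry of $W_i$ repeated if its value occurs elsewhere in $W_i$ or anywhere in $W_i'$. If $\rho$ is the expected fraction of the $Nm$ entries which are repeated, then*
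$$|\bar D-\Psi(Nm,p)|\le\|\bar p-p\|+2\rho.$$

PROOF. Changing one list moves $\hat p$ by at most $1/N$, so (a) is the bounded differences inequality [13].

Let $Z_{ia}$ count the occurrences of $a$ in $W_i$. Since $0\le Z_{ia}/m\le1$, we have $\operatorname{Var}\hat p_a\le\bar p_a/N$. Bound $E|\hat p_a-\bar p_a|$ by $\sqrt{\bar p_a/N}$ on $\Sigma_0$ and by $2\bar p_a$ elsewhere. The Cauchy–Schwarz inequality then gives (b).

For (c), put $I_{ia}=\min(Z_{ia},1)$, $\theta_{ia}=EI_{ia}$ and $u_a=\sum_iE(Z_{ia}-I_{ia})$. The probability that $a$ occurs in both $W_i$ and $W_i'$ is $\theta_{ia}^2$. Therefore
$$\sum_au_a\le Nm\rho,\qquad\sum_{i,a}\theta_{ia}^2\le Nm\rho.$$
The monotone coupling of a Bernoulli variable $I$ of mean $\theta$ with $\Pi_\theta$ has $E|I-\Pi_\theta|=2(\theta-1+e^{-\theta})\le\theta^2$. Two Poisson variables can be coupled at $L^1$ distance equal to the difference of their means. So consecutive terms of
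$$\sum_iZ_{ia},\quad\sum_iI_{ia},\quad\Pi_{\sum_i\theta_{ia}},\quad\Pi_{Nm\bar p_a},\quad\Pi_{Nmp_a}$$
can be coupled at $L^1$ distances at most $u_a$, $\sum_i\theta_{ia}^2$, $u_a$ and $Nm|\bar p_a-p_a|$, respectively. Apply the 1-Lipschitz function $x\mapsto|x-Nmp_a|$, sum over $a$ and divide by $2Nm$. □

We now cut the sample into blocks. Let $k\le L\le M\le n$ with $M-L$ even. For $z\in\mathbf Z^d$, the *core* $Q_z$ is the cube of side $L$ concentric with the cell $Mz+B_M$. We use the $N=\lfloor n/M\rfloor^d$ cores with $z\in\{0,\dots,\lfloor n/M\rfloor-1\}^d$.

Each core contains $m=(L-k+1)^d$ windows, and so supplies a list of $m$ patterns. Let $\hat p$ be the empirical distribution of these $Nm$ patterns. They come from distinct windows in $B_n$, so
$$\|\hat p-\hat\mu_k^n\|\le\tau:=1-\frac{Nm}{n^d}\le\frac{dM}n+\frac{d(M-L+k-1)}M.\tag{3.2}$$

For QWB fields we fix $0<\alpha<1/(6d)$ and take
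$$M=2K+1,\qquad L=2\lfloor(1-\alpha)K\rfloor+1,\qquad\text{where }k\le\alpha K\text{ and }M\le\alpha n.\tag{3.3}$$
Then $M-L+k-1\le3\alpha K+1\le2\alpha M$, so $\tau\le3d\alpha<1/2$. In this setting, $\bar D$ denotes the value that $E\|\hat p-\mu_k\|$ would have if the cores carried independent configurations with law $\mu_L$.

**LEMMA 3.2.** *For each $\alpha$ and $K$ there is an event $G_K$, not depending on $n$ or $k$, such that $P(G_K^c)\le C_d\,q_\alpha(K)/\alpha$ and, under (3.3),*
$$P\Big(G_K\cap\big\{\big|\|\hat p-\mu_k\|-\bar D\big|>3\alpha\big\}\Big)\le3e^{-N\alpha^2/2}.$$

PROOF. Order $\mathbf Z^d$ lexicographically. Put
$$\mathcal P_z=\sigma(X_{Q_y}:y\in\mathbf Z^d,\ y\prec z),\qquad b_z=\|P(X_{Q_z}\in\cdot\mid\mathcal P_z)-\mu_L\|.$$
The field $(b_z)$ is stationary. The other cores lie outside the cell of $Q_z$, so $Eb_z\le q_\alpha(K)$. Let
$$G_K=\Big\{\sup_{u\ge1}u^{-d}\sum_{z\in\{0,\dots,u-1\}^d}b_z\le\alpha\Big\}.$$
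Wiener's maximal inequality ([10], Chapter 6), valid for every nonnegative stationary field, gives $P(G_K^c)\le C_dEb_0/\alpha$.

We next couple sequentially, in the manner of Berbee [5]. List the indices in use as $z_1\prec\dots\prec z_N$ and put $\xi_i=X_{Q_{z_i}}$. Take i.i.d. uniform variables $U_i$ independent of $X$, and let $\mathcal G_i=\mathcal P_{z_i}\vee\sigma(U_1,\dots,U_{i-1})$. Using $\xi_i$ and $U_i$, construct $\xi_i'$ so that, given $\mathcal G_i$, the pair $(\xi_i,\xi_i')$ is a maximal coupling of the conditional law of $\xi_i$ with $\mu_L$.

The earlier pairs are $\mathcal G_i$-measurable. Hence the $\xi_i'$ are independent with law $\mu_L$, and $P(\xi_i\ne\xi_i'\mid\mathcal G_i)=b_{z_i}$. By Azuma's inequality (see [13]),
$$\sum_i\big(1_{\{\xi_i\ne\xi_i'\}}-b_{z_i}\big)\le\alpha N$$
except with probability $e^{-N\alpha^2/2}$. If this inequality and $G_K$ both hold, replacing each $\xi_i$ by $\xi_i'$ moves $\hat p$ by at most $2\alpha$. Now apply Lemma 3.1(a) to the $\xi_i'$ with $t=\alpha$. □

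PROOF OF THEOREM 2.4(i). Put $\theta=(H+\varepsilon/2)/(H+\varepsilon)$ and $\delta=(1-\theta)/2$. If $n_j\le n<n_{j+1}$, then $k(n)\le n_j$. For such $n$ define
$$K(n)=\begin{cases}\lfloor n_j^\delta\rfloor,&\text{if }k(n)\le\alpha\lfloor n_j^\delta\rfloor,\\ n_j^2,&\text{otherwise.}\end{cases}$$
In the second case $n_j^\delta=O(\log n)$. So in both cases, for large $n$, we have $k(n)\le\alpha K(n)$ and $K(n)\le n^\delta$. Thus (3.3) holds with $k=k(n)$, and $N\ge c'n^{d(1-\delta)}$ for some $c'>0$.

Only two values of $K$ are used for each $j$. By (2.3), both are at least $n_{j-1}$ when $j$ is large. The sum of $q_\alpha(K)$ over the distinct values used is therefore finite, and $G_{K(n)}$ holds eventually a.s. Lemma 3.2, the Borel–Cantelli lemma and (3.2) give
$$D(n,k(n))\le\bar D+(3+3d)\alpha\quad\text{eventually a.s.}$$

Let $\Sigma_0=\{a:\mu_k(a)\ge e^{-(H+\varepsilon/2)k^d}\}$. Then $\mu_k(\Sigma_0)\to1$, and (2.1) gives $|\Sigma_0|\le n^{d\theta}=o(N)$. Lemma 3.1(b), with $\bar p=p=\mu_k$, shows that $\bar D\to0$. Let $\alpha\to0$ along a sequence. □

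For the converse, we build a field in which infinitely many samples lie in regions carrying an unusual pattern.

**LEMMA 3.3.** *Let $k(n)^d=O(\log n)$, put $s_i=n_{3i}$ and $\ell_i=n_{3i+2}$, and let $\pi_i\in(0,1]$ be nonincreasing. There is a $\{0,1\}$-valued factor of an i.i.d. field, with positive but arbitrarily small entropy, such that:*

(a) *There are independent events $F_i$, defined for large $i$, with $P(F_i)\ge1-e^{-\pi_i}$, such that a.s., along the indices for which $F_i$ occurs,*
$$D(\ell_i,k(\ell_i))\ge1-5^d\pi_i-o(1).$$

(b) *For each $\alpha$, $\ q_\alpha(n)\le C_\alpha\pi_i$ whenever $i$ is large and $s_i\le n<s_{i+1}$.*

PROOF. Put $w_i=s_i^3$. Using (2.3), choose $i_0$ so that for $i\ge i_0$,
$$w_i\le n_{3i+1}<k(\ell_i)\le\ell_i,\qquad\ell_i^2\le s_{i+1},$$
and so that $\eta=\sum_{i\ge i_0}(3/s_i)^d\le1/2$.

For each $i\ge i_0$, declare each site an *$i$-seed* with probability $\pi_i\ell_i^{-d}$ and an *$i$-mark* with probability $s_i^{-2d}$. All these choices are independent. A site is *$i$-active* if it is within distance $\ell_i$ of an $i$-seed. Let $X^i$ be the indicator of the union of the cubes $y+\{0,\dots,s_i-1\}^d$ over all $i$-active $i$-marks $y$. Set
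$$X=\sup_{i\ge i_0}X^i.$$
This is a factor of an i.i.d. field, hence ergodic.

The value $X_x^i$ depends only on the choices made at level $i$ within distance $2\ell_i$ of $x$. It vanishes unless there is an $i$-seed within that distance. Also, a site is $i$-active with probability at most $3^d\pi_i$, so $P(X_x^i=1)\le\pi_i(3/s_i)^d$. For a cube $Q$ of side $t$, it follows that
$$P(X^i\not\equiv0\text{ on }Q)\le\pi_i\min\big\{(3t/s_i)^d,\ (4+t/\ell_i)^d\big\}.\tag{3.4}$$

In particular $P(X_0=1)\le\eta$, so the entropy is small when $i_0$ is large. Given the levels above $i_0$, the values of $X$ on $5\ell_{i_0}\mathbf Z^d$ are independent. Each has the nondegenerate law of $X_0^{i_0}$ unless a higher level covers its site, which has probability at most $1/2$. Hence $H>0$.

(a) Write $k=k(\ell_i)$. Let $E_i$ be the set of patterns on $B_k$ which contain a cube of ones of side $s_i$ inside $B_{w_i}$. By (3.4), the probability that some level $j\ge i$ is nonzero on $B_{w_i}$ is at most $5^d\pi_i+o(1)$.

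A cube of side $s_i$ contains at least $s_i/(5\ell_{i-1})\ge\sqrt{s_i}/5$ sites at mutual distances at least $5\ell_{i-1}$. The levels below $i$ cover these sites independently, each with probability at most $1/2$. So those levels alone produce a pattern in $E_i$ with probability at most $w_i^d2^{-\sqrt{s_i}/5}\to0$. Thus
$$\mu_k(E_i)\le5^d\pi_i+o(1).$$

Let $F_i$ be the event that $B_{\ell_i}$ contains an $i$-seed. These events are independent, and $P(F_i)\ge1-e^{-\pi_i}$. On $F_i$, every site of $B_{\ell_i}$ is $i$-active. A window $x+B_k\subset B_{\ell_i}$ then has its pattern in $E_i$ provided $x+B_{w_i-s_i+1}$ contains an $i$-mark. The fraction $f_i$ of windows without such a mark satisfies
$$Ef_i\le\exp\big(-s_i^{-2d}(w_i/2)^d\big)=\exp\big(-(s_i/2)^d\big).$$
This is summable, so $f_i\to0$ a.s. Since $\hat\mu_k^{\ell_i}(E_i)\ge1-f_i$ on $F_i$, (a) follows.

(b) The levels are independent, and $X$ is a sitewise function of them. Total variation is subadditive over products, so $q_\alpha(n)\le\sum_jq_\alpha^j(n)$, where $q^j_\alpha$ is the coefficient of $X^j$.

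We have $q_\alpha^j(n)=0$ if $\alpha n\ge4\ell_j$. We also always have
$$q_\alpha^j(n)\le2P(X^j\not\equiv0\text{ on }\Lambda_n),$$
as one sees by replacing the inner configuration by zeros in both the joint law and the product law.

Let $s_i\le n<s_{i+1}$ with $i$ large. The levels $j<i$ contribute nothing, because $\ell_j\le\sqrt n$. Level $i$ contributes only if $n<4\ell_i/\alpha$, and then at most $2\pi_i(4+12/\alpha)^d$ by (3.4). The higher levels contribute at most $2\sum_{j>i}\pi_j(9n/s_j)^d\le4\cdot9^d\pi_i$. □

PROOF OF THEOREM 2.4(ii). Apply Lemma 3.3 with $\pi_i=r(s_{i+1})$, taking the entropy small enough for (2.1) to hold. By (b), the field is QWB with rate $r$. Since $r$ is monotone, $\sum_i\pi_i=\infty$, so infinitely many $F_i$ occur a.s. As $\pi_i\to0$, part (a) completes the proof. □

## 4. Proof of the asymptotic formula

Assume $H>0$, and put
$$\Gamma_k(t)=\max\{\mu_k(E):|E|\le t\}.$$
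The Shannon–McMillan theorem gives
$$\Gamma_k(e^{Hk^d/2})\to0.\tag{4.1}$$

Given $n$, call $k$ *small* if $|A|^{k^d}\le n^{d/2}$, *large* if $e^{Hk^d/2}\ge n^d$, and *intermediate* otherwise. For intermediate $k$, the ratio $k^d/\log n$ lies between two positive constants.

For large $k$, the support of $\hat\mu_k^n$ has at most $e^{Hk^d/2}$ points, so $D(n,k)\to1$ uniformly by (4.1). Also
$$1\ge\Psi(n^d,\mu_k)\ge E\psi\big(e^{Hk^d/2}\mu_k(X_{B_k})\big)\to1.$$
Thus large $k$ may be ignored in (2.4).

To use Lemma 3.1(c), we must show that patterns seldom repeat nearby. Compare the recurrence theorem in [16]. Here the following observation suffices.

**LEMMA 4.1.** *Fix a window $V$ in a core and a list $W'$ of $m$ patterns. There is a set of at most $2m$ patterns, determined by $X_{V^c}$ and $W'$, which contains $X_V$ whenever $X_V$ occurs in $W'$ or in another window of the same core.*

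PROOF. Suppose $V$ and $V+x$ have the same pattern, with $x\ne0$. Then for $y\in V$ we have $X_y=X_{y+jx}$, where $j\ge1$ is least with $y+jx\notin V$. So each of the $m-1$ possible shifts gives one candidate determined by $X_{V^c}$. Add the entries of $W'$. □

PROOF OF THEOREM 2.5. Fix $\alpha<1/(6d)$. Let $K(n)=T_i^3$, where $i$ is least with $T_i^2\ge\log n$. For large $n$,
$$(\log n)^{3/2}\le K(n)\le e^{3\sqrt{\log n}}.$$
Hence (3.3) holds for all $k$ which are not large, with $N=n^{d-o(1)}$ and $m=n^{o(1)}$. We claim that, uniformly in these $k$,
$$\bar D-\Psi(Nm,\mu_k)\to0.\tag{4.2}$$

For small $k$, both terms are at most $\frac12(n^{d/2}/N)^{1/2}$, by Lemma 3.1(b) and (3.1).

Let $k$ be intermediate. A window $V$ contains a translate of $\Lambda_h$, where $h=\lfloor(k-1)/2\rfloor$. Let $V'$ be the concentric translate of $\Lambda_{\lfloor h/2\rfloor}$. Its side $k'$ is at least $k/3$ for large $n$. The joint law of $X_{V'}$ and $X_{V^c}$ is within $q_{1/2}(h)$ of the product law. Restricting the candidates of Lemma 4.1 to $V'$ therefore gives
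$$\rho\le q_{1/2}(h)+\Gamma_{k'}(2m).$$
This tends to $0$ uniformly, by QWB, (4.1) and $\log m=o(k^d)$. Lemma 3.1(c) now proves (4.2).

By (3.1), $|\Psi(Nm,\mu_k)-\Psi(n^d,\mu_k)|\le2\tau$. Combine this with (3.2), (4.2) and Lemma 3.2. Outside an event of probability at most $3ne^{-N\alpha^2/2}$, which is summable in $n$, the event $G_{K(n)}$ implies
$$\max_k|D(n,k)-\Psi(n^d,\mu_k)|\le(3+9d)\alpha+o(1).$$
QWB gives $P(G_{K(n)})\to1$. Under (2.2) we have $\sum_iq_\alpha(T_i^3)<\infty$, so $G_{K(n)}$ holds eventually a.s. Letting $\alpha\to0$ proves both assertions. □

## 5. Proofs for Markov random fields

PROOF OF THEOREM 2.6. As in Section 4, we consider only $k$ which are not large, and all estimates are uniform in these $k$. Take $M=\lceil(\log n)^2\rceil$ and $L=M-2R$. Then $\tau\to0$, $N=n^{d-o(1)}$ and $m=n^{o(1)}$.

Let $\mathcal C$ be generated by the variables outside the $N$ cores. The boundary of each core meets no other core. By the Markov property, the cores are independent given $\mathcal C$. We apply Lemma 3.1 conditionally on $\mathcal C$ with $p=\mu_k$, so that $\bar p$, $\bar D$ and $\rho$ are now $\mathcal C$-measurable.

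Let $\nu$ be the law of $X_{\partial B_k}$, and let $\hat\nu$ be the empirical distribution of $X_{\partial V}$ over the $Nm$ windows. Put
$$\Delta=E\big(\|\hat\nu-\nu\|\mid\mathcal C\big).$$
Let $\gamma(\cdot\mid\xi)$ be the law of $X_{B_k}$ given $X_{\partial B_k}=\xi$. Conditioning each window on its complement shows that $\bar p=E(\hat\nu\gamma\mid\mathcal C)$, while $\mu_k=\nu\gamma$. Hence
$$\|\bar p-\mu_k\|\le\Delta.\tag{5.1}$$

For each $\xi$, choose a set $E_\xi$ of at most $2m$ patterns maximizing $g(\xi)=\gamma(E_\xi\mid\xi)$. The copies $W_i'$ are conditionally independent of $X$ given $\mathcal C$. So, given these copies and $X_{V^c}$, the pattern $X_V$ still has law $\gamma(\cdot\mid X_{\partial V})$. By Lemma 4.1, it is repeated with conditional probability at most $g(X_{\partial V})$. Since $0\le g\le1$ and $\int g\,d\nu\le\mu_k(\bigcup_\xi E_\xi)$, we get
$$\rho\le\Delta+\Gamma_k\big(2m|A|^{|\partial B_k|}\big).\tag{5.2}$$
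For intermediate $k$, the last term tends to $0$ by (4.1), because $|\partial B_k|=O(k^{d-1})$.

Use Lemma 3.1(b) for small $k$ and Lemma 3.1(c) for intermediate $k$. With (5.1) and (5.2), they give $|\bar D-\Psi(Nm,\mu_k)|\le3\Delta+o(1)$. Lemma 3.1(a), the Borel–Cantelli lemma, (3.1) and (3.2) then yield
$$|D(n,k)-\Psi(n^d,\mu_k)|\le3\Delta+o(1)\quad\text{a.s.}\tag{5.3}$$

It remains to bound $\Delta$. A fraction $O(n^{-d/2})$ of the pairs of windows have boundaries within distance $\sqrt n$ of each other. Applying (2.5) to the other pairs gives
$$\operatorname{Var}\hat\nu(\xi)\le O(n^{-d/2})+C^{|\partial B_k|}\kappa(\sqrt n).$$
Since $|\partial B_k|=O((\log n)^{1-1/d})$, the assumption on $\kappa$ implies that for large $n$,
$$E\Delta\le|A|^{|\partial B_k|}\max_\xi\big(\operatorname{Var}\hat\nu(\xi)\big)^{1/2}\le\exp\big(-(\log n)^{1-1/d}\big).$$
There are $O(\log n)$ values of $k$. The sum of these bounds over $k$ is summable along $n=\lceil e^{\sqrt l}\rceil$, $l\ge1$. By (5.3), (2.4) holds a.s. along this subsequence.

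For general $n$, let $n'\le n$ be the preceding term of the subsequence. Then $n'/n\to1$, and
$$|D(n,k)-D(n',k)|\le1-\Big(\frac{n'-k+1}n\Big)^d\to0.$$
The corresponding change in $\Psi$ tends to $0$ by (3.1). This proves (2.4) a.s.

Now consider the Ising plus state. It is ergodic and Markov. Its single-site conditional probabilities are bounded below, so $H>0$. Moreover,
$$\operatorname{Cov}(X_0,X_x)=O(|x|^{-1/4})\tag{5.4}$$
at all parameter values, by the following known results.

- Away from the critical point the decay is exponential ([9], Theorem 1.1 and the earlier results listed after it).
- At the critical point in $d=2$, it is of order $|x|^{-1/4}$ [12].
- At the critical point in $d\ge3$, the Gibbs state is unique [2], and the infrared bound gives $O(|x|^{2-d})$ ([8], Theorem 4.8).

We pass to cylinder events by Newman's argument [14]. Let $f,f'$ be the indicators in (2.5), and put $F=\frac12\sum_{y\in S}X_y$ and $F'=\frac12\sum_{y\in S+x}X_y$. The functions $F\pm f$ and $F'\pm f'$ are increasing. By the FKG inequality, $\operatorname{Cov}(F+f,F'-f')$ and $\operatorname{Cov}(F-f,F'+f')$ are nonnegative. Adding them gives $\operatorname{Cov}(f,f')\le\operatorname{Cov}(F,F')$. So (5.4) implies (2.5) with $\kappa(t)=(1+t)^{-1/4}$. □

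PROOF OF THEOREM 2.8. Apply Lemma 3.3 in dimension one with $\pi_i=1/20$, and rename the symbols $\pm1$. We obtain an ergodic process $(Y_t)_{t\in\mathbf Z}$ whose error $D_Y$ satisfies
$$\liminf_{i\to\infty}P\big(D_Y(\ell_i,k(\ell_i))>1/2\big)>0.\tag{5.5}$$

For $d=2$, put $X_{(t,y)}=Y_t$. This field is ergodic and has entropy $0$, so (2.1) holds. It is Markov because its values on any finite set are determined by those on the boundary. Its error equals $D_Y$, and (5.5) applies.

For $d\ge3$, let $\omega^t$, $t\in\mathbf Z$, be independent copies of the zero-field Ising plus state on $\mathbf Z^{d-1}$ at low temperature, independent of $Y$. Put
$$X_{(t,y)}=Y_t\,\omega_y^t.$$
The field $\omega$ is mixing and $Y$ is ergodic, so $X$ is ergodic. Given $Y$, each layer is in the plus or the minus state. Thus the law of $X$ is a mixture of Gibbs states for the Ising interaction with zero coupling between layers, and so is itself such a Gibbs state.

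The variables $Y_t$ contribute at most $n\log2$ to the entropy of $X_{B_n}$. Hence $H$ is at most the entropy of the single spin $\omega_0^0$, which tends to $0$ with the temperature. We may therefore arrange (2.1).

In a window, guess each of the $k$ values $Y_t$ from the sign of the mean spin in its layer. The plus state has positive magnetization and summable covariances. By Chebyshev's inequality, the probability $e_k$ that some guess is wrong is $O(k\cdot k^{1-d})$, which tends to $0$.

Let $\hat e$ be the fraction of windows in $B_n$ with a wrong guess, so that $E\hat e=e_k$. Each interval of length $k$ in $\{1,\dots,n\}$ is the first projection of equally many windows. Applying the guessing map cannot increase total variation, so
$$D(n,k)\ge D_Y(n,k)-e_k-\hat e.$$
Together with (5.5), this proves the theorem. □

## REFERENCES

[1] ABADI, M., CHAZOTTES, J.-R., REDIG, F. and VERBITSKIY, E. (2004). Exponential distribution for the occurrence of rare patterns in Gibbsian random fields. *Comm. Math. Phys.* **246** 269–294.

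[2] AIZENMAN, M., DUMINIL-COPIN, H. and SIDORAVICIUS, V. (2015). Random currents and continuity of Ising model's spontaneous magnetization. *Comm. Math. Phys.* **334** 719–742.

[3] ÁLVAREZ, N., BECHER, V., CESARATTO, E., MEREB, M., PERES, Y. and WEISS, B. (2026). Poisson genericity in numeration systems with exponentially mixing probabilities. *Trans. Amer. Math. Soc.* **379** 3403–3423.

[4] ÁLVAREZ, N., BECHER, V. and MEREB, M. (2023). Poisson generic sequences. *Int. Math. Res. Not.* no. 24, 20970–20987.

[5] BERBEE, H. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum, Amsterdam.

[6] BURTON, R. and STEIF, J. E. (1995). Quite weak Bernoulli with exponential rate and percolation for random fields. *Stochastic Process. Appl.* **58** 35–55.

[7] CHAZOTTES, J.-R. and REDIG, F. (2005). Occurrence, repetition and matching of patterns in the low-temperature Ising model. *J. Stat. Phys.* **121** 579–605.

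[8] DUMINIL-COPIN, H. (2017). Lectures on the Ising and Potts models on the hypercubic lattice. arXiv:1707.00520.

[9] DUMINIL-COPIN, H., GOSWAMI, S. and RAOUFI, A. (2020). Exponential decay of truncated correlations for the Ising model in any dimension for all but the critical temperature. *Comm. Math. Phys.* **374** 891–921.

[10] KRENGEL, U. (1985). *Ergodic Theorems.* de Gruyter, Berlin.

[11] MARTON, K. and SHIELDS, P. (1994). Entropy and the consistent estimation of joint distributions. *Ann. Probab.* **22** 960–977. Correction (1996) **24** 541–545.

[12] MCCOY, B. and WU, T. T. (1973). *The Two-Dimensional Ising Model.* Harvard Univ. Press.

[13] MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

[14] NEWMAN, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* **74** 119–128.

[15] ORNSTEIN, D. and WEISS, B. (1983). The Shannon–McMillan–Breiman theorem for a class of amenable groups. *Israel J. Math.* **44** 53–60.

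[16] ORNSTEIN, D. and WEISS, B. (2002). Entropy and recurrence rates for stationary random fields. *IEEE Trans. Inform. Theory* **48** 1694–1697.

[17] STEIF, J. E. (1997). Consistent estimation of joint distributions for sufficiently mixing random fields. *Ann. Statist.* **25** 293–304.
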